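# OPTIMAL RECOVERY OF LATENT RISK GROUPS FROM SURVIVAL DATA WITH A CURE FRACTION

Claude

*Autonomous unpublished manuscript*

The latent cure rate marker model divides patients into unobserved risk groups with different cure rates. We determine how well these groups can be recovered when the baseline hazard is unspecified, membership depends on the covariates in an arbitrary way, and follow-up ends at a fixed time, however early. For bounded covariates and markers, the model is identified if and only if the regression vector of the incubation time is nonzero. Under independent censoring, the number of groups is then consistently estimable and their cure rates are root-$n$ estimable. Under a further condition on the hazard ratios, which holds for almost every regression vector, the minimax rate for the marker distribution is $n^{-1/(4G-2)}$ for at most $G$ groups and $\log\log n/\log n$ for an unrestricted number. Neither rate would improve if every patient's latent tumor cell count were observed. The further condition cannot be omitted: with three groups and a binary covariate, the rate is $n^{-1/10}$ for all but finitely many hazard ratios, but no better than $n^{-1/12}$ when the ratio is 2.

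## 1. Introduction.

Cancer patients are routinely sorted into risk groups, and it is natural to ask that the groups be determined by survival data. For this purpose Kim, Xi and Chen (2009) introduced the latent cure rate marker (LCRM) model, a mixture of promotion time models [Yakovlev and Tsodikov (1996) and Chen, Ibrahim and Sinha (1999)]. Among 1235 men treated for prostate cancer they found three groups, with estimated cure rates 0.939, 0.347 and 0.092. Their analysis used a piecewise exponential baseline hazard and a multinomial logistic model for membership. They proposed a nonparametric marker distribution and a nonparametric baseline as further work.

Neither group membership nor cure is ever observed. One may therefore ask whether such groups belong to the population or are produced by the parametric choices, since a free baseline can fit any single survival curve with any number of groups.

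Earlier theory does not settle this question. Identifiability of standard cure models was studied by Li, Taylor and Sy (2001) and Hanin and Huang (2014). Nonparametric estimation of even one cure rate usually rests on sufficient follow-up [Maller and Zhou (1996)] or on a tail approximation [Escobar-Bach and Van Keilegom (2019)]. An unknown frailty distribution can be separated from an unknown baseline when the frailty is independent of the covariates [Elbers and Ridder (1982) and Heckman and Singer (1984)], or when each subject has several event times [Honoré (1993)]. Neither holds here, and Liu (2026) shows how little a single event time reveals about unrestricted heterogeneity. Optimal rates are available for mixtures of a known family. See Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020) for finite mixtures, and Miao et al. (2024) for nonparametric Poisson mixtures.

We show that both parametric choices can be removed. For bounded covariates and markers, and under a condition on the hazard ratios, independently censored data from any initial period recover the risk groups at the same rates as direct observation of the latent cell counts. The covariates may be continuous and of any fixed dimension, and the membership probabilities need only be measurable. The condition on the hazard ratios is arithmetic, and we prove that some rational ratios do slow down estimation.

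The model and a minimum distance estimator are set out in Section 2. Identifiability is treated in Section 3, and the optimal rates, which are our main results, in Section 4. Section 5 examines the exceptional hazard ratios and Section 6 offers some remarks. All proofs are in the Appendix.

## 2. The models.

2.1. *Preliminary.* A patient has a bounded covariate vector $X\in\mathbb R^d$, whose law $P$ is not concentrated on a hyperplane, and a latent marker $\theta\ge0$. Given $(X,\theta)$, the number $N$ of metastatic-competent cells is Poisson with mean $\theta$. Given $X=x$, the cells have incubation times that are independent of each other and of $(\theta,N)$, with cumulative hazard $a_xH(t)$, where $a_x=\exp(x'\beta)$. The survival time $Y$ is the smallest of these times, and $Y=\infty$ if $N=0$.

Let $\mu(dx,d\theta)=P(dx)Q_x(d\theta)$ be the joint law of $(X,\theta)$, and write $\gamma=(\beta,H,\mu)$. Then

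$$
(1)\qquad \Pr(Y>t\mid X=x)=A_x\big(e^{-a_xH(t)}\big),\qquad A_x(w)=\int e^{-\theta(1-w)}Q_x(d\theta).
$$

The model of Kim, Xi and Chen (2009) is the case in which $H$ is piecewise linear and $Q_x$ puts multinomial logistic weights on $\theta_1<\cdots<\theta_G$. Group $k$ has cure rate $e^{-\theta_k}$. We leave both $H$ and $x\mapsto Q_x$ unspecified. A covariate that affects only membership has coefficient zero in $\beta$.

2.2. *A minimum distance estimator.* Fix the end of follow-up $\tau>0$ and a constant $M\ge2$. Let $\Theta_\infty$ consist of all $\gamma$ such that

- $|\beta|\le M$;
- $H$ is continuous and nondecreasing on $[0,\tau]$, with $H(0)=0$ and $1/M\le H(\tau)\le M$;
- $\mu$ is a probability on $[-M,M]^d\times[1/M,M]$.

Let $\Theta_G$ be the subset on which $\theta$ takes at most $G$ values. For a nonempty compact set $B\subset\{|\beta|\le M\}$, let $\Theta_G(B)$ be the part of $\Theta_G$ with covariate law $P$ and $\beta\in B$.

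The censoring time $T^c$ is independent of all other variables, and $\Pr(T^c>\tau)\ge1/M$. For $n$ independent patients we observe $X$, the time $\min(Y,T^c,\tau)$, and which of the three times it equals.

A *box* is a product of intervals in covariate space, such as a clinical stratum defined by cutoff values. Put $U_\gamma(t,R)=\Pr_\gamma(Y>t,X\in R)$ and

$$
\widehat U(t,R)=\frac{\sum_{i=1}^n1\{\min(Y_i,T_i^c)>t,\ X_i\in R\}}{n\max\{\widehat K(t),1/M\}},
$$

where $\widehat K$ is the Kaplan–Meier estimator of $\Pr(T^c>t)$. With the supremum taken over $t\le\tau$ and all boxes,

$$
(2)\qquad E\|\widehat U-U_\gamma\|_\infty\le Cn^{-1/2}\qquad\text{uniformly on }\Theta_\infty .
$$

Indeed, the numerator is an empirical process on a Vapnik–Chervonenkis class. Also, since $\Pr(Y>\tau)\ge e^{-M}$, the inequality of Bitouzé, Laurent and Massart (1999) gives $\sqrt n\sup_{t\le\tau}|\widehat K(t)-\Pr(T^c>t)|$ uniformly sub-Gaussian tails.

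For $1\le G\le\infty$, let $\hat\gamma_G=(\hat\beta_G,\hat H_G,\hat\mu_G)$ be a measurable choice that minimizes $\|\widehat U-U_\gamma\|_\infty$ over $\Theta_G$ to within $1/n$. It uses no smoothing and no knowledge of $P$ or $B$.

We measure errors by $D(\gamma,\tilde\gamma)=|\beta-\tilde\beta|+\sup_{t\le\tau}|H(t)-\tilde H(t)|$ and

$$
W(\mu,\tilde\mu)=\sup_{R}\ \sup_{|f|\le1,\ \mathrm{Lip}(f)\le1}\Big|\int1_R(x)f(\theta)\,d(\mu-\tilde\mu)\Big| .
$$

Thus $W$ is a Wasserstein-type distance between marker distributions, taken over all strata at once. For a measure $\nu$ on covariate space write $\|\nu\|=\sup_R|\nu(R)|$. Finally, let $\varepsilon(\gamma,\tilde\gamma)=\|U_\gamma-U_{\tilde\gamma}\|_\infty$.

## 3. Identifiability of the risk groups.

For identifiability we use a class that also admits baselines with jumps. Call $\gamma$ *admissible* if its covariate law is $P$, the marker is bounded, $Q_x\ne\delta_0$ for almost every $x$, and $H$ is a finite, nondecreasing, right-continuous function on $[0,\tau]$ with $H(0)=0$ that takes infinitely many values.

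THEOREM 1. *An admissible $\gamma$ is the only admissible parameter giving its survival functions (1) on $[0,\tau]$ if and only if $\beta\ne0$.*

The number of groups, their cure rates and the membership probabilities are therefore all identified when $\beta\neq0$. By Doob's theorem [Ghosal and van der Vaart (2017), Section 6.2], a prior carried by admissible parameters with $\beta\ne0$ has a consistent posterior at prior-almost every parameter. This covers a prior on $G$. It also covers the two extensions proposed by Kim, Xi and Chen (2009): a gamma process for $H$, and a Dirichlet process for the marker, if its base measure has compact support in $(0,\infty)$.

Boundedness of the marker cannot simply be dropped. Let $X\in\{0,1\}$ and $e^\beta=2$. For $0<c<1$ put $\lambda=\operatorname{artanh}c$, $\varphi(w)=\lambda^{-1}\operatorname{artanh}(cw)$ and $\chi(w)=\varphi(\sqrt w)^2$. The functions

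$$
\tilde A_0(w)=\frac{1+e^{2\lambda w}}{1+e^{2\lambda}},\qquad \tilde A_1(w)=e^{2\lambda(w-1)}
$$

describe two risk groups, with markers $0$ and $2\lambda$. Now $A_0(w)=\tilde A_0(\varphi(w))=(1-c)/(1-cw)$ corresponds to an exponentially distributed marker. Moreover,

$$
\chi'(w)=\frac{c^2}{\lambda^2(1-c^2w)}\int_0^1\frac{dy}{1-c^2y^2w}
$$

and all its derivatives are positive on $(-\infty,1]$. By Bernstein's theorem, $A_1=\tilde A_1\circ\chi$ also has the form in (1). With $e^{-\tilde H}=\varphi(e^{-H})$, the two models have the same survival curves at all times. Here two groups cannot be told from a continuum.

## 4. Optimal estimation of the risk groups.

4.1. *Finitely many groups.* Define the finite set

$$
\mathcal E_G=\{1\}\cup\{p/q:\ p,q\in\{1,\ldots,2G-2\}\},
$$

and let $X_1,X_2$ be independent with law $P$. We use the following condition.

(C1) For every $\beta\in B$, $\ \Pr[\exp\{(X_1-X_2)'\beta\}\notin\mathcal E_G]>0$.

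Let $m_l(dx)=\int\theta^l(\mu-\tilde\mu)(dx,d\theta)$, the integral being over $\theta$.

THEOREM 2. *Let $G<\infty$ and assume (C1). There is a constant $C$ such that, for all $\gamma\in\Theta_G(B)$ and $\tilde\gamma\in\Theta_G$,*

$$
(3)\qquad D(\gamma,\tilde\gamma)+\max_{0\le l<2G}\|m_l\|\le C\varepsilon(\gamma,\tilde\gamma).
$$

*Consequently, uniformly over $\Theta_G(B)$,*

$$
E\,D(\gamma,\hat\gamma_G)\le Cn^{-1/2},\qquad E\,W(\mu,\hat\mu_G)\le Cn^{-1/(4G-2)}.
$$

The groups in Theorem 2 may be arbitrarily close or arbitrarily rare. For a fixed population, (C1) is not needed and $G$ may be unknown. Let $\hat G$ be the smallest $G$ with $\|\widehat U-U_{\hat\gamma_G}\|_\infty\le n^{-1/4}$, or 1 if there is none. Write $\nu_k(R)=\Pr(X\in R,\theta=\theta_k)$.

THEOREM 3. *Suppose that $\gamma\in\Theta_\infty$ has covariate law $P$, exactly $G_0<\infty$ groups, and $\beta\ne0$. Then $\Pr(\hat G=G_0)\to1$ and, with markers labeled in increasing order,*

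$$
D(\gamma,\hat\gamma_{\hat G})+\max_k|\hat\theta_k-\theta_k|+\max_k\|\hat\nu_k-\nu_k\|=O_p(n^{-1/2}).
$$

*For each box with $P(R)>0$, the plug-in estimates of $\Pr(\theta=\theta_k\mid X\in R,\ Y>t)$ have error $O_p(n^{-1/2})$, uniformly in $t\le\tau$.*

The last quantities are the stratum versions of the predictive probabilities that Kim, Xi and Chen (2009) use for classification.

4.2. *An unrestricted marker distribution.* When $G=\infty$, each patient may have a marker of his own, related to his covariates in any way. Call a point $x$ *$c$-regular* if $P(x+[-h,h]^d)\ge ch^d$ for $0<h\le1$. By differentiation of measures, $P$-almost every point is $c$-regular for some $c>0$. We replace (C1) by the following condition.

(C2) There is $c>0$ such that, for every $\beta\in B$, some $c$-regular points $x,y$ satisfy $\operatorname{dist}(k\,a_x/a_y,\mathbb Z)\ge ck^{-2}$ for all integers $k\ge1$.

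THEOREM 4. *Assume (C2) and let $\kappa>0$. Uniformly over $\Theta_\infty(B)$, for large $n$,*

$$
E\Big[D(\gamma,\hat\gamma_\infty)+\sup_R\Big|\int1_R(x)e^{-\theta}\,d(\hat\mu_\infty-\mu)\Big|\Big]\le C_\kappa n^{-1/2+\kappa},
$$

$$
E\,W(\mu,\hat\mu_\infty)\le C\,\frac{\log\log n}{\log n}.
$$

The first bound gives a nearly parametric rate for the regression vector, the baseline and the cured fraction of every stratum.

Conditions (C1) and (C2) are weak. Suppose that some covariates are continuous, like log PSA in the prostate cancer study, and that their coefficient vector does not vanish on $B$. Suppose also that their density is bounded below on a cube, given some value of the discrete covariates that has positive probability. Then the ratios $a_x/a_y$ over this cube fill a fixed interval, which contains a quadratic irrational. Hence (C2) holds, and so does (C1) for every $G$. For arbitrary $P$, including a single binary covariate, both conditions hold with $B=\{\beta\}$ for Lebesgue-almost every $\beta$.

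4.3. *Comparison with observed cell counts.* The next result is the usual moment-matching bound for mixtures [Heinrich and Kahn (2018), Wu and Yang (2020) and Miao et al. (2024)], in the form needed here.

THEOREM 5. *Suppose that $\beta$, $H$ and $P$ are known, and that $N_1,\ldots,N_n$ are observed along with the survival data. There is $c>0$ such that, for large $n$, every estimator has maximum $W$-risk over $\Theta_G$ at least $cn^{-1/(4G-2)}$ if $G<\infty$, and at least $c\log\log n/\log n$ if $G=\infty$.*

The rates for $W$ in Theorems 2 and 4 are thus minimax optimal, and revealing the counts, the baseline and the regression vector would not improve them.

## 5. Exceptional hazard ratios.

One might suspect that the arithmetic in (C1) and (C2) comes from the method of proof. The following theorem shows that it does not.

THEOREM 6. *Let $X$ be uniform on $\{0,1\}$ and $B=\{\beta\}$. The following hold for some $c>0$, all large $n$ and all estimators based on the survival data.*

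(a) *If $e^\beta=p/q$ with integers $p>q\ge1$, and $p+2\le G<\infty$, then*

$$
\sup_{\Theta_G(B)}E|\hat H(\tau)-H(\tau)|\ge cn^{-(p+2)/(2G+2)}.
$$

(b) *If $e^\beta=2$, then $\ \sup_{\Theta_3(B)}E\,W(\mu,\hat\mu)\ge cn^{-1/12}$.*

Combining this with Theorem 2, in a balanced two-arm study with $\beta\ne0$ the baseline is uniformly root-$n$ estimable for every finite $G$ if and only if the hazard ratio is irrational. With three groups, the minimax rate for the markers is $n^{-1/10}$ at every ratio outside $\mathcal E_3$ and strictly slower at ratio 2.

## 6. Discussions.

The risk groups of the LCRM model do not depend on a parametric baseline, a logistic membership model or a plateau in the survival curve. They rest on the Poisson count structure and on a nonzero proportional hazards effect in the incubation time. These are the assumptions that most deserve checking in an application.

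Our results have limitations. The constants in the upper bounds come from compactness arguments and may be large when follow-up is short or $\beta$ is small. We have not addressed the computation of $\hat\gamma_G$. Censoring enters the upper bounds only through (2), so any other scheme that admits such an estimator is covered, but arbitrary covariate-dependent censoring is not. The exact rates at the exceptional ratios remain open.

## APPENDIX: PROOFS OF THEOREMS

The first lemma uses a common factorization of entire functions, an idea studied by Eremenko and Rubel (1996).

LEMMA 1. *Let $A,\tilde A$ have the form in (1), with compactly supported mixing laws other than $\delta_0$. Suppose that $A=\tilde A\circ\varphi$ near $0$, where $\varphi$ is holomorphic and $\varphi(\omega w)=\omega\varphi(w)$ for $\omega=e^{2\pi i/p}$, $p\ge2$. Then $\varphi$ is linear.*

PROOF. Put $\Gamma(w)=(A(\omega^jw))_{j=0}^{p-1}$ and define $\tilde\Gamma$ likewise. Both are entire, and $\Gamma=\tilde\Gamma\circ\varphi$ near $0$.

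Let $\mathcal Y$ be the space of irreducible germs of analytic curves in $\mathbb C^p$, with their injective local parametrizations as charts. It is Hausdorff, because distinct irreducible germs at a point meet only there. Every nonconstant holomorphic curve in $\mathbb C^p$ lifts uniquely to $\mathcal Y$. The lifts of $\Gamma$ and $\tilde\Gamma$ agree at $0$, so they lie in one component. This Riemann surface receives a nonconstant map from $\mathbb C$ and carries a nonconstant holomorphic function. By uniformization, its universal cover is $\mathbb C$. Lifting again, we obtain entire functions $\Psi,h,\tilde h$ with

$$
A=\Psi\circ h,\qquad \tilde A=\Psi\circ\tilde h,\qquad h(0)=\tilde h(0)=0,\qquad h=\tilde h\circ\varphi\ \text{ near }0.
$$

The cyclic shift of coordinates sends $\Gamma(w)$ to $\Gamma(\omega w)$. It induces an automorphism of the component that fixes the base point, and hence an automorphism of $\mathbb C$ that fixes $0$. Thus $h(\omega w)$ is a constant multiple of $h(w)$. Since $A'(0)>0$ forces $h'(0)\ne0$, we get $h(\omega w)=\omega h(w)$.

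We have $|A|\le1$ on $\{\operatorname{Re}w<1\}$, while on $[2,\infty)$ the function $A$ exceeds 1 and tends to infinity. So $h([2,\infty))$ is a curve tending to infinity, and $h$ omits it on the half-plane. Hence $h$ maps the half-plane into a simply connected proper subdomain of $\mathbb C$. Subordination and Koebe's growth theorem give

$$
|h(w)|\le C\{1-|w/(2-w)|\}^{-2},\qquad \operatorname{Re}w<1.
$$

This bound is $O(1+|w|^4)$ on $\{\operatorname{Re}w\le0\}$ and $O(1+|w|^2)$ on the negative axis. The rotations of $\{\operatorname{Re}w\le0\}$ by powers of $\omega$ cover the plane, so $h$ is a polynomial, and its degree is at most 2. The relation $h(\omega w)=\omega h(w)$ makes it linear. The same argument applies to $\tilde h$, so $\varphi$ is linear. □

PROOF OF THEOREM 1. If $\beta=0$, doubling $\theta$ and halving $1-e^{-H}$ leaves (1) unchanged.

Let $\beta\ne0$ and let $\tilde\gamma$ give the same survival functions. We discard a null set of $x$ throughout. The function $u_x(s)=A_x(e^{-a_xs})$ is real analytic with negative derivative, and maps $\mathbb R$ onto $(A_x(0),\infty)$. So $\psi_x=\tilde u_x^{-1}\circ u_x$ is analytic on a maximal interval $(-\infty,s_x)$ containing $[0,H(\tau)]$, and tends to infinity at $s_x$ if $s_x<\infty$. Since $\psi_x(H(t))=\tilde H(t)$ and $H$ takes infinitely many values, all the $\psi_x$ equal one function $\psi$, with one endpoint $s^*$.

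As $w\to\infty$, $w^{-1}\log A_x(w)$ tends to the largest support point of $Q_x$, which is positive and finite. The same holds for $\tilde A_x$. Hence $\psi(s)/s\to a_x/\tilde a_x$ as $s\to-\infty$. Thus $x'(\beta-\tilde\beta)$ is constant, and $\tilde\beta=\beta$.

If $s^*<\infty$, then $\tilde A_x'(0)e^{-a_x\psi(s)}\sim|u_x'(s^*)|(s^*-s)$ as $s\uparrow s^*$. This makes $a_x$ constant, which is impossible. So $s^*=\infty$ and $A_x(0)\ge\tilde A_x(0)$. By symmetry, equality holds. Therefore $\varphi_x=\tilde A_x^{-1}\circ A_x$ is holomorphic near $0$ with a simple zero there, and for large $s$,

$$
\psi(s)-s=-a_x^{-1}\log\{\varphi_x(w)/w\},\qquad w=e^{-a_xs}.
$$

Choose $x,y$ with $a_y>a_x$. The left side is a power series both in $e^{-a_xs}$ and in $e^{-a_ys}$. If $a_y/a_x$ is irrational, comparison of exponents shows that it is constant. If $a_y/a_x=p/q$ in lowest terms, the comparison shows that $\varphi_x(w)/w$ is a power series in $w^p$, and Lemma 1 again makes the left side constant. Since $\psi(0)=0$, $\psi$ is the identity. Thus $\tilde H=H$ and $\tilde A_x=A_x$, whence $\tilde Q_x=Q_x$. □

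**Preparations for Theorems 2–4.** We use two elementary facts. First, for a box $R\subset[-M,M]^d$ and a smooth function $g$,

$$
(A.1)\qquad\Big|\int_Rg\,d\nu\Big|\le C\|g\|_{C^d(R)}\|\nu\|.
$$

This follows by applying the fundamental theorem of calculus in each coordinate, which writes $g1_R$ as a superposition of indicators of boxes.

Second, let two sequences of entire functions $f,\tilde f$ converge locally uniformly to the same nonconstant limit. Let $K$ be a compact set containing no critical point of the limit. Eventually $\tilde f$ is uniformly invertible on discs of a fixed radius about the points of $K$. So near $K$ there is a unique holomorphic branch of $\tilde f^{-1}\circ f$ close to the identity, and

$$
(A.2)\qquad|\tilde f^{-1}(f(z))-z|\le C_K|f(z)-\tilde f(z)|.
$$

Indices of sequences are suppressed, and we pass to subsequences freely. Put $I=[0,1/M]$, $F(s,x)=1-e^{-a_xs}$ and $u(s)=\int e^{-\theta F(s,x)}d\mu$. Define $\tilde F$ and $\tilde u$ from $\tilde\gamma$ in the same way.

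LEMMA 2. *Let $\gamma,\tilde\gamma$ be sequences in $\Theta_\infty$ with $\varepsilon=\varepsilon(\gamma,\tilde\gamma)\to0$. Suppose that $\gamma$ has covariate law $P$ and that $\beta$ stays away from zero. Along a subsequence, $(\beta,\mu)$ and $(\tilde\beta,\tilde\mu)$ have the same limit, the measures converging weakly. Let $Z$ be the set of critical points of the limit of $u$, and let $\psi=\tilde u^{-1}\circ u$ as in (A.2). Then $Z\cap\mathbb R=\emptyset$ and $\sup_t|\tilde H(t)-\psi(H(t))|\le C\varepsilon$. Moreover, the measures*

$$
\Delta(s)(dx)=\int e^{-\theta F(s,x)}\mu(dx,d\theta)-\int e^{-\theta\tilde F(\psi(s),x)}\tilde\mu(dx,d\theta)
$$

*satisfy $\|\Delta(s)\|\le C\varepsilon$ for $s\in I$.*

PROOF. We may assume that $\beta,\tilde\beta,\mu,\tilde\mu$ converge. Given $s\in I$, choose $t$ with $H(t)=s$, and let $\tilde s$ be a limit point of $\tilde H(t)$. By (A.1), the limiting parameters satisfy

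$$
\int g(x)e^{-\theta F(s,x)}d\mu=\int g(x)e^{-\theta\tilde F(\tilde s,x)}d\tilde\mu
$$

for every smooth $g$. Taking $t=0$ shows that both covariate laws are $P$. Taking $g=1$ shows that $\tilde s$ is a continuous increasing function of $s$. Theorem 1, applied on $I$ with baselines $s$ and $\tilde s$, shows that the limits coincide.

The derivatives $u'$ and $\tilde u'$ are negative and bounded away from zero on bounded real intervals. Also $\tilde u(\psi(H(t)))=u(H(t))=\tilde u(\tilde H(t))+O(\varepsilon)$. This gives the bound on $\tilde H-\psi(H)$, and the bound on $\Delta$ follows. □

In the setting of Lemma 2, fix a closed rectangle $\Omega\subset\mathbb C\setminus Z$ with $[0,M]$ in its interior, and put

$$
(A.3)\qquad\delta=|\beta-\tilde\beta|+\sup_{s\in\Omega}|\psi(s)-s|.
$$

Then $\delta\to0$ and $D(\gamma,\tilde\gamma)\le\delta+C\varepsilon$.

PROOF OF THEOREM 2. If (3) fails, there are sequences along which the ratio of $\varepsilon$ to the left side tends to zero. The left side is bounded, so $\varepsilon\to0$ and Lemma 2 applies.

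*Step 1: reduction to moments.* List the markers of the two models as $\vartheta_1,\ldots,\vartheta_{2G}$, padding with points of zero mass if necessary, and assume that they converge. Let $e_0,\ldots,e_{2G-1}$ solve

$$
\prod_{i=1}^{2G}(\partial_v+\vartheta_i)\,e_l=0,\qquad(-\partial_v)^ke_l(0)=1\{k=l\},\quad 0\le k<2G.
$$

These entire functions depend continuously on the $\vartheta_i$, even when some coincide. For each listed marker, $e^{-\theta v}=\sum_l\theta^le_l(v)$. Therefore

$$
(A.4)\qquad\Delta(s)(dx)=\sum_le_l(F(s,x))\,m_l(dx)+J(s)(dx),
$$

where

$$
J(s)(dx)=\int\{e^{-\theta F(s,x)}-e^{-\theta\tilde F(\psi(s),x)}\}\,\tilde\mu(dx,d\theta)
$$

has total variation $O(\delta)$ for $s\in I$.

Fix distinct $s_1,\ldots,s_{2G}\in I$. By Rolle's theorem, a nonzero real solution of the differential equation has fewer than $2G$ real zeros. Hence the matrix $[e_l(F(s_i,x))]$ is invertible, and by compactness its inverse is bounded in $C^d$ as a function of $x$. From (A.1) and (A.4), $\|m_l\|\le C(\varepsilon+\delta)$. The left side of (3) is thus $O(\varepsilon+\delta)$, so $\varepsilon/\delta\to0$.

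The same expansion gives $u-\tilde u=O(\delta)$ on compact subsets of $\mathbb C$. By (A.2) and Montel's theorem we may assume that $(\tilde\beta-\beta)/\delta\to b$, and that $(\psi(s)-s)/\delta\to\eta(s)$ uniformly near $\Omega$. Here $\eta$ is holomorphic and

$$
(A.5)\qquad\eta(0)=0,\qquad|b|+\max_\Omega|\eta|=1.
$$

*Step 2: elimination of the membership probabilities.* This step is a form of functional differencing [Bonhomme (2012)]. For $s\in I$, choose $c_i(x)$ so that $e_l(F(s,x))=\sum_ic_i(x)e_l(F(s_i,x))$ for all $l$. The $m_l$ then cancel in (A.4), and

$$
\Big\|J(s)-\sum_ic_iJ(s_i)\Big\|=O(\varepsilon)=o(\delta).
$$

Until the end of Step 3, the parameters and the $e_l$ denote their limits. The measure $J(s)/\delta$ converges weakly to

$$
a_x\{(x'b)s+\eta(s)\}\,wA_x'(w)\,P(dx),\qquad w=e^{-a_xs}.
$$

Use a countable dense set of $s$ and then continuity. It follows that, for almost every $x$, this density is a linear combination $\Phi_x(w)$ of the functions $e_l(1-w)$. So $\Phi_x$ is a combination of terms $w^je^{\vartheta w}$, with $j$ less than the multiplicity of $\vartheta$ in the limiting list. Put $V_x=\Phi_x/A_x'$ and $v_x(w)=V_x(w)/(a_xw)$. Then

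$$
(A.6)\qquad(x'b)s+\eta(s)=v_x(e^{-a_xs}),\qquad s\in I.
$$

*Step 3: the linearized equation.* For two points $x,y$, (A.6) gives

$$
(x-y)'b\,s=v_x(e^{-a_xs})-v_y(e^{-a_ys}),
$$

and by analyticity this holds for all real $s$. Since $A_x'(0)>0$, $v_x$ has at most a simple pole at zero. For large $s$ the right side is therefore a convergent series of exponentials. Such a series either vanishes or is asymptotic to its leading term, so it cannot be a nonzero multiple of $s$. Hence $b=0$, and

$$
(A.7)\qquad v_x(w)=v_y(w^\rho),\qquad w>0,\quad\rho=a_y/a_x.
$$

By (C1), choose $x,y$ with $\rho>1$ and $\rho\notin\mathcal E_G$. We claim that $v_x$ is constant. If $\rho$ is irrational, this follows by comparing powers at $w=0$. If $\rho=p/q$ in lowest terms, the comparison shows that $v_x$ is a power series in $w^p$.

In the rational case we also let $w\to+\infty$. Divide $\Phi_x$ by the exponential sum $A_x'$, removing the largest exponent at each step. After finitely many steps, all exponents of the remainder lie below the largest exponent of $A_x'$. Hence $V_x=T_x+V_x^*$, where $T_x$ is a polynomial and either $V_x^*\equiv0$ or $\log|V_x^*(w)|\sim\lambda w$ for some $\lambda\ne0$. The same holds for $y$. By (A.7),

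$$
\frac{V_x^*(w)}{a_xw}-\frac{V_y^*(w^\rho)}{a_yw^\rho}
$$

is a finite combination of powers of $w$. It therefore vanishes or has log modulus $O(\log w)$. If $V_x^*\not\equiv0$, however, its log modulus is asymptotic to a nonzero multiple of $w$ or of $w^\rho$, because $\rho>1$. So $V_x$ is a polynomial.

If $v_x$ were not constant, $V_x$ would have degree at least $p+1$. Since $\Phi_x=V_xA_x'$, we would conclude that

$$
(A.8)\qquad\text{some point has multiplicity at least }p+2\text{ in the limiting list.}
$$

Then $q<p\le2G-2$, contrary to $\rho\notin\mathcal E_G$. The claim follows. By (A.6), $\eta$ is constant, and with $b=0$ this contradicts (A.5). Thus (3) holds.

*Step 4: risk bounds.* For a box $R$, the signed measure $(\mu-\tilde\mu)(R\times\cdot)$ has at most $2G$ atoms. Let $f$ be as in the definition of $W$, and mollify it at scale $h\le1$. This changes it by at most $h$ and makes its $l$th derivative $O(h^{1-l})$ for $l\ge1$. By Newton's formula, the polynomial interpolating the mollified function at the atoms has coefficients $O(h^{2-2G})$; compare Wu and Yang (2020). Hence (3) gives $W\le2h+C\varepsilon h^{2-2G}$, and so $W\le C\varepsilon^{1/(2G-1)}$. Finally,

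$$
(A.9)\qquad\varepsilon(\gamma,\hat\gamma_G)\le2\|\widehat U-U_\gamma\|_\infty+1/n\qquad\text{for }\gamma\in\Theta_G.
$$

The risk bounds follow from (2) and Jensen's inequality. □

PROOF OF THEOREM 3. The laws with fewer than $G_0$ markers form a weakly closed set. By Lemma 2, $\inf_{\tilde\gamma\in\Theta_G}\varepsilon(\gamma,\tilde\gamma)>0$ for each $G<G_0$. Together with (2), this gives $\Pr(\hat G=G_0)\to1$.

Now repeat the proof of (3) with $\gamma$ fixed and $G=G_0$. Since $\tilde\mu\to\mu$, the markers of $\tilde\mu$ converge to the $G_0$ distinct markers of $\mu$. Every multiplicity in the limiting list is therefore 2, and (A.8) is impossible for any $p\ge2$. So any pair with $a_y>a_x$ serves in Step 3, and (3) holds at $\gamma$ without (C1).

The map from markers and weights to the moments of orders $0,\ldots,2G_0-1$ has a nonsingular Jacobian at distinct markers with positive weights, by Hermite interpolation. The estimates are consistent by Lemma 2, so (3) and (A.9) give $\hat\theta_k-\theta_k=O_p(n^{-1/2})$. It follows that $\sum_k\theta_k^l(\hat\nu_k-\nu_k)(R)=O_p(n^{-1/2})$ for $l<G_0$, uniformly in $R$. Inverting the Vandermonde matrix bounds $\|\hat\nu_k-\nu_k\|$.

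The predictive probabilities are proportional to $\int_Re^{-\theta_kF(H(t),x)}\nu_k(dx)$, and these integrals sum to at least $e^{-M}P(R)$. The last assertion follows from (A.1). □

The next lemma is a consequence of the classical two-constants theorem [Ransford (1995), Chapter 4].

LEMMA 3. *Let $Z\subset\mathbb C$ be closed and discrete. Let $I_0$ be a nondegenerate compact real interval and $K$ a compact set, both disjoint from $Z$. For $0<\kappa<1$ there is a compact $K'\subset\mathbb C\setminus Z$, containing $I_0\cup K$, such that every $f$ holomorphic near $K'$ satisfies*

$$
\sup_K|f|\le\big(\sup_{I_0}|f|\big)^{1-\kappa}\big(\sup_{K'}|f|\big)^\kappa.
$$

PROOF. Exhaust $\mathbb C\setminus Z$ by smoothly bounded, relatively compact domains $O_j\supset I_0\cup K$. The harmonic measures of $I_0$ in $O_j\setminus I_0$ increase to a bounded harmonic function on $\mathbb C\setminus(I_0\cup Z)$ with boundary value 1 on $I_0$. The points of $Z$, and then $\infty$, are removable singularities, so the limit is identically 1. By Dini's theorem, the harmonic measure exceeds $1-\kappa$ on $K$ for some $j$. Apply the two-constants theorem with $K'=\overline{O_j}$. □

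PROOF OF THEOREM 4. We first prove that for each $0<\kappa<1$,

$$
(A.10)\qquad D(\gamma,\tilde\gamma)\le C_\kappa\,\varepsilon(\gamma,\tilde\gamma)^{1-\kappa},\qquad\gamma\in\Theta_\infty(B),\ \tilde\gamma\in\Theta_\infty.
$$

If not, there are sequences to which Lemma 2 applies, with $\delta>0$ in (A.3) and $\varepsilon\le\delta^{1+\kappa}$. Put $\alpha=\kappa/(d+2)$. Call a sequence *negligible* if it is $O(\delta^{1+\alpha'})$ for every $\alpha'<\alpha$. By Lemma 3, holomorphic functions that are negligible on an interval, and eventually bounded on each compact set avoiding a fixed closed discrete set, are negligible on each such compact set. We shall show that $\delta$ is negligible, which is absurd.

*Step 1: localization.* Let $x_0$ be $c$-regular for a fixed $c$. Put $h=\delta^\alpha$ and let $R$ be the part of $x_0+[-h,h]^d$ in $[-M,M]^d$. Then $P(R)\ge ch^d$, and $\tilde\mu$ gives $R$ mass $P(R)+O(\varepsilon)$. Let $A,\tilde A$ be the functions in (1) formed from the two conditional laws of $\theta$ given $X\in R$.

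For $s\in I$ and $x\in R$, put $s_x=sa_{x_0}/a_x$, so that $F(s_x,x)=F(s,x_0)$. Lemma 3 gives $\|\Delta(z)\|=O(\delta^{1+\kappa-\alpha})$ on $\Omega$. By Cauchy's formula and (A.1),

$$
(A.11)\qquad\int_R\Delta(s_x)(dx)=\frac1{2\pi i}\oint_{\partial\Omega}\int_R\frac{\Delta(z)(dx)}{z-s_x}\,dz=O(\delta^{1+\kappa-\alpha}).
$$

On the left, $s$ is replaced by $s_x$ in the integrands defining $\Delta$. The gradient of $x\mapsto\tilde a_x\psi(s_x)$ is $\tilde a_x\{\tilde\beta\psi(s_x)-\beta s_x\psi'(s_x)\}=O(\delta)$. Hence $\tilde a_x\psi(s_x)=\tilde a_{x_0}\psi(s)+O(h\delta)$ on $R$. Dividing (A.11) by $P(R)$ yields

$$
(A.12)\qquad A(e^{-a_{x_0}s})-\tilde A(e^{-\tilde a_{x_0}\psi(s)})=O(\delta^{1+\alpha}),\qquad s\in I.
$$

Along a subsequence $x_0$ converges, and $A,\tilde A$ converge locally uniformly. By (A.12) their limits agree. Define $\varphi=\tilde A^{-1}\circ A$ by (A.2), and put

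$$
v_{x_0}(w)=-\tilde a_{x_0}^{-1}\operatorname{Log}\{\varphi(w)/w\},\qquad\lambda_{x_0}=a_{x_0}/\tilde a_{x_0}.
$$

On each compact set avoiding $0$ and the critical points of the limit of $A$, the function $v_{x_0}$ is eventually holomorphic and single valued, and it tends to zero. None of these critical points is real. Since $A(1)=\tilde A(1)$, we have $v_{x_0}(1)=0$. Now (A.12) becomes

$$
(A.13)\qquad\psi(s)=\lambda_{x_0}s+v_{x_0}(e^{-a_{x_0}s})+O(\delta^{1+\alpha}),\qquad s\in I.
$$

*Step 2: the regression vector.* For two such points $x,y$, the function

$$
f(s)=(\lambda_x-\lambda_y)s+v_x(e^{-a_xs})-v_y(e^{-a_ys})
$$

is negligible on $I$. It is therefore negligible, together with $f'$, on compact sets avoiding the preimages of the two critical sets under the limiting exponentials. These preimages form a closed discrete set that misses a half-plane $\{\operatorname{Re}s\ge s_0\}$.

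Average $f'(s_0+it+it')$ over $0\le t\le2\pi/a_x$ and $0\le t'\le2\pi/a_y$. The derivatives of the two periodic terms average to zero, so $\lambda_x-\lambda_y$ is negligible. Recall that $\lambda_x=\exp\{x'(\beta-\tilde\beta)\}$. Using $d+1$ fixed, affinely independent regular points, we conclude that $\beta-\tilde\beta$ is negligible.

*Step 3: the baseline.* Take the pair $x,y$ supplied by (C2), and let $\rho=a_x/a_y$. With $w=e^{-a_xs}$,

$$
f(s-2\pi i/a_y)-f(s)=v_x(e^{2\pi i\rho}w)-v_x(w)-2\pi i(\lambda_x-\lambda_y)/a_y.
$$

For a small fixed $r>0$, the supremum $\xi$ of $|v_x(e^{2\pi i\rho}w)-v_x(w)|$ over $r/2\le|w|\le2r$ is thus negligible. By Cauchy's inequalities and (C2), the Laurent coefficients $c_k$ of $v_x$ on this annulus satisfy

$$
|c_k|r^k\le\frac{2^{-|k|}\xi}{|e^{2\pi ik\rho}-1|}\le Ck^22^{-|k|}\xi,\qquad k\ne0.
$$

So $v_x'$ is negligible on $[r,3r/2]$, and by Lemma 3 on every compact subset of $(0,\infty)$. Since $v_x(1)=0$, so is $v_x$. By (A.13) and Step 2, $\psi(s)-s$ is negligible on $I$, and hence on $\Omega$. Thus $\delta$ is negligible, and (A.10) follows.

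*Step 4: the markers.* Take $\kappa<1/6$. By (A.10), the measure $\int e^{-\theta F(s,x)}(\mu-\tilde\mu)(dx,d\theta)$ has norm $O(\varepsilon^{1-\kappa})$ for $s\in I$. It is entire in $s$ and uniformly bounded on compact sets, so by Lemma 3 its norm is $O(\varepsilon^{1-2\kappa})$ on any fixed circle. Apply Cauchy's formula as in (A.11), on a large circle and with $s_x=-a_x^{-1}\log(1-v)$. This shows that

$$
L_R(v)=\int1_R(x)e^{-\theta v}\,d(\mu-\tilde\mu)
$$

is $O(\varepsilon^{1-2\kappa})$ for $0\le v\le1/2$, uniformly in $R$. By Lemma 3 again, $L_R(v)=O(\varepsilon^{1-3\kappa})$ for $|v|\le1$. Taking $v=1$ and using (2), (A.9) and (A.10) proves the first assertion, since $\kappa$ is arbitrary.

Cauchy's inequalities also give $\|m_l\|\le C\,l!\,\varepsilon^{1/2}$ for all $l$. By Jackson's theorem, each $f$ in the definition of $W$ is within $C/L$ of a polynomial of degree $L$ on $[1/M,M]$. This polynomial is bounded there, so its coefficients are at most $C^L$. Hence $W\le C/L+(CL)^L\varepsilon^{1/2}$. Choose $L=\lfloor\log n/(8\log\log n)\rfloor$. Then $(CL)^L\le n^{1/8}$ for large $n$, while $E\,\varepsilon(\gamma,\hat\gamma_\infty)^{1/2}\le Cn^{-1/4}$. □

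The last two proofs use Le Cam's two-point bound [Tsybakov (2009), Theorem 2.2]. If the laws of one observation under two parameters have $\chi^2$ divergence at most $1/n$, then the maximum risk is at least a fixed multiple of the distance between the parameters.

PROOF OF THEOREM 5. Take $\theta$ independent of $X$, so that the counts are sufficient. Let $j$ be uniform on $\{0,\ldots,L-1\}$ and $0<\sigma\le1$. Let $Q$ and $\tilde Q$ be the laws of

$$
1+\sigma\cos^2(\pi j/L)\qquad\text{and}\qquad1+\sigma\cos^2\{\pi(j+\tfrac12)/L\}.
$$

Their moments of order less than $L$ agree. Taking $f$ to be the distance to the support of $Q$, truncated at 1, gives $W\ge c\sigma/L$.

The likelihood ratio $\ell_\theta(k)=e^{1-\theta}\theta^k$ with respect to the Poisson(1) law is at least $e^{-1}$ for $1\le\theta\le2$. Under that law, $E\ell_\theta\ell_{\theta'}=e^{(\theta-1)(\theta'-1)}$. The two Poisson mixtures therefore have

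$$
\chi^2\le e\sum_{l\ge L}\frac1{l!}\Big\{\int(\theta-1)^l\,d(Q-\tilde Q)\Big\}^2\le\frac{e^2\sigma^{2L}}{L!}.
$$

For $G<\infty$, take $L=2G-1$, so that each law has $G$ atoms, and let $\sigma$ be a small multiple of $n^{-1/(4G-2)}$. For $G=\infty$, take $\sigma=1$ and $L=\lceil2\log n/\log\log n\rceil$. □

PROOF OF THEOREM 6. Let $e^\beta=p/q$. For small $\delta>0$ put

$$
\varphi_0(w)=w\{1+\delta(w^p-1)\}^q,\qquad\varphi_1(w)=w\{1+\delta(w^q-1)\}^p.
$$

Let $H^*(t)=t/\tau$, and define $H$ by $e^{-H}=\varphi_0(e^{-H^*})$. Since $\varphi_0(w)^{p/q}=\varphi_1(w^{p/q})$, we have $e^{-a_jH}=\varphi_j(e^{-a_jH^*})$ in both arms $j=0,1$.

Write markers as $\theta=1+\sigma y$, with $\sigma$ small. We compare a model with baseline $H$ and laws $\pi_j$ for $y$ to a model with baseline $H^*$ and laws $\pi_j^*$. Put

$$
r_j(z)=\varphi_j(1+z/\sigma)-1-z/\sigma,
$$

$$
g_j(z)=\int e^{yz+(1+\sigma y)r_j(z)}\,d\pi_j,\qquad g_j^*(z)=\int e^{yz}\,d\pi_j^*.
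$$

With $w=e^{-a_jt/\tau}$, the two survival functions are $e^{w-1}g_j(\sigma(w-1))$ and $e^{w-1}g_j^*(\sigma(w-1))$.

Suppose that $g_j-g_j^*$ is $O(\zeta)$ on $|z|\le1$ and vanishes to order $L$ at zero. By the Schwarz lemma and Cauchy's inequalities, the survival functions and their derivatives differ by $O(\zeta\sigma^L)$ on $[0,\tau]$. In the starred model, the density on $[0,\tau]$ and the probability of surviving past $\tau$ are bounded below. Censoring cannot increase the divergence, so

$$
(A.14)\qquad\chi^2=O(\zeta^2\sigma^{2L}).
$$

(a) Take $\delta=\sigma^{p+2}$, so that $r_j=O(\sigma)$ on $|z|\le1$. Let $\pi_0=\pi_1$ be uniform on $G$ fixed points. Solving a Vandermonde system gives weights $1/G+O(\sigma)$ on the same points for which $g_j^*$ and $g_j$ share their first $G$ Taylor coefficients. The weights sum to $g_j(0)=1$. Thus (A.14) holds with $\zeta=\sigma$ and $L=G$, while $|H(\tau)-H^*(\tau)|\ge c\sigma^{p+2}$. Let $\sigma$ be a small multiple of $n^{-1/(2G+2)}$.

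(b) Take $p=2$, $q=1$ and $\delta=c\sigma^3$, where $c>0$ is a small constant fixed below. Then $r_0=cz^3+O(\sigma)$ and $r_1=2c\sigma z^2+O(\sigma^2)$, and both are polynomials in $\sigma$. To match six Taylor coefficients we need $\int f\,d\pi_j^*=f(\partial_z)g_j(0)$ for all polynomials $f$ of degree at most 5. In each model the two arms must also use the same three markers.

Let $\pi_0$ be the law on $\{-1,0,1\}$ with second moment $1/12$ and mean $m\in[-1/16,-1/48]$. All its weights are positive, and

$$
f(\partial_z)g_0(0)=\int(f+cf''')\,d\pi_0+O(\sigma).
$$

For small $c$ and $\sigma$, the inverse function theorem gives a matching law $\pi_0^*$ with three atoms $y_{-1},y_0,y_1$, depending smoothly on $(m,c,\sigma)$.

Let $K_k$ be the quintic that vanishes on $\{-1,0,1\}$ and has derivative 1 at $k$ and 0 at the other two points. Then $K_0'''=60y^2-12$ and $K_{\pm1}'''=(60y^2\pm24y-6)/4$. Testing with $K_k$ shows that, at $\sigma=0$,

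$$
\pi_0\{0\}\,y_0=-7c+O(c^2),\qquad\pi_0\{\pm1\}\,(y_{\pm1}\mp1)=c(-1\pm24m)/4+O(c^2).
$$

Fix $c$ so small that, at $\sigma=0$, we have $-1<y_0<0<y_1<1$ for all $m$, and $y_{-1}+1$ has opposite signs at the two ends of the range of $m$.

In arm 1, let $\pi_1$ put masses $\sigma t_0,\sigma t_1$ at $0,1$ and the rest at $-1$. Let $\pi_1^*$ put masses $\sigma t_0^*,\sigma t_1^*$ at $y_0,y_1$ and the rest at $-1+\sigma\xi$. After division by $\sigma$, the five nontrivial matching equations are smooth at $\sigma=0$, where they read

$$
\sum_{k=0,1}t_k\{f(k)-f(-1)\}+2cf''(-1)=\xi f'(-1)+\sum_{k=0,1}t_k^*\{f(y_k)-f(-1)\}.
$$

By Hermite interpolation, this linear system in $(\xi,t_0,t_1,t_0^*,t_1^*)$ is nonsingular. For $f=(y+1)^2f_1$ with $f_1$ cubic, it becomes

$$
4cf_1(-1)=\sum_{k=0,1}\{t_k^*(y_k+1)^2f_1(y_k)-t_k(k+1)^2f_1(k)\}.
$$

At $-1$, the Lagrange polynomials for the nodes $y_0<0<y_1<1$ have signs $+,-,+,-$. Hence $t_0,t_1,t_0^*,t_1^*$ are all positive.

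For small $\sigma>0$, the implicit function theorem gives a bounded solution, continuous in $m$, with positive masses. By the intermediate value theorem, some $m$ satisfies $y_{-1}=-1+\sigma\xi$. Both models then lie in $\Theta_3(B)$, and (A.14) holds with $\zeta=1$ and $L=6$.

The starred marker $1+\sigma y_0$ has mass bounded away from zero, and its distance from every marker of the other model is at least a fixed multiple of $\sigma$. So $W$ is at least a fixed multiple of $\sigma$. Let $\sigma$ be a small multiple of $n^{-1/12}$. □
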